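# On sufficient second order optimality conditions for non-isolated minima in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a second order sufficient criterion for a multiobjective problem with a $C^2$ objective on an arbitrary subset of $\mathbb R^n$. Besides the gradients and Hessians at the candidate point, it uses the values of the objective, and any prescribed first order derivatives, on a closed set $S$ containing that point. Provided that the point is locally optimal among the feasible points of $S$, the criterion is exact: it holds if and only if the point is locally optimal for every $C^2$ objective with the same data. It contains Bigi's criterion based on second order contingent sets and, unlike it, applies to non-isolated minima. The contingent sets are replaced by limits of moments of interpolation formulas, whose number of nodes can be bounded in terms of $n$ alone by a theorem of Fefferman. When $S$ is a $C^2$ manifold on which the objective and the active constraints are constant, we obtain a multipliers rule, which is exact in the unconstrained case.

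**Keywords** Second order contingent sets · Sufficient optimality criteria · Non-isolated minima · Whitney's extension problem

**Mathematics Subject Classification** 90C29 · 90C46 · 58C25

## 1 Introduction

This paper studies which local solutions of the multiobjective program

$$\min\nolimits_{\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in X \tag{1}$$

can be recognized from second order derivatives taken at one point only. Throughout, $f:\mathbb R^n\to\mathbb R^\ell$ is of class $C^2$ and no assumption is made on $X\subseteq\mathbb R^n$. A point $\bar x\in X$ is a *local vector minimum point* if no $x\in X$ near $\bar x$ satisfies $f(x)\le f(\bar x)$ componentwise and $f(x)\ne f(\bar x)$. Put $K:=\{1,\dots,\ell\}$ and

$$\psi(x):=\max_{k\in K}\,[f_k(x)-f_k(\bar x)].$$

We call $\bar x$ a *local weak minimum point* if $\psi\ge0$ on $X$ near $\bar x$.

We start from Theorem 2 of Bigi (2006), which extends a single-objective result of Penot (1999). Let $T(X,\bar x)$ be the contingent cone. The set $T^2(X,\bar x,d)$ consists of the limits of sequences $w_\nu$ such that $\bar x+t_\nu d+\frac12t_\nu^2w_\nu\in X$ with $t_\nu\downarrow0$. The set $T_0^2(X,\bar x,d)$ consists of the limits of sequences $w_\nu$ such that $\bar x+t_\nu d+\gamma_\nu w_\nu\in X$ with $t_\nu,\gamma_\nu\downarrow0$ and $t_\nu^2/\gamma_\nu\to0$. Set

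$$D_\le(f,\bar x):=\{d:\nabla f_k(\bar x)\cdot d\le0,\ k\in K\},\qquad K(\bar x,d):=\{k:\nabla f_k(\bar x)\cdot d=0\}.$$

Bigi's theorem states that $\bar x$ is a local vector minimum point if every nonzero $d\in D_\le(f,\bar x)\cap T(X,\bar x)$ satisfies

$$\max_{k\in K(\bar x,d)}[\nabla f_k(\bar x)\cdot w+\nabla^2f_k(\bar x)(d,d)]>0\quad\text{for all } w\in T^2(X,\bar x,d)\cap d^\perp, \tag{2}$$

$$\max_{k\in K(\bar x,d)}\nabla f_k(\bar x)\cdot w>0\quad\text{for all nonzero } w\in T^2_0(X,\bar x,d)\cap d^\perp. \tag{3}$$

Criteria of this kind for general ordering cones are due to Jiménez and Novo (2004). For one objective and nonconvex constraints, further criteria are given by Gfrerer et al. (2022), Benko et al. (2023) and Ouyang et al. (2024). When applied to (1), these criteria yield the quadratic growth

$$\psi(x)\ge c\,\|x-\bar x\|^2\quad\text{for all } x\in X\text{ near }\bar x \tag{4}$$

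with some $c>0$. They therefore miss every minimum point that is a limit of other feasible points with the same value. Higher order derivatives at $\bar x$ do not remedy this, but the values of $f$ on a suitable set may.

**Example 1** Let $n=\ell=2$, $X=\mathbb R^2$, $\bar x=0$ and

$$f(x)=(x_2^2+x_1x_2,\ x_2^2-x_1x_2).$$

Then $f$ vanishes on $S=\{x_2=0\}$ and $\psi(x)\ge\|x\|\,|x_2|$, so $\bar x$ is a vector minimum point. Subtracting $\exp(-1/x_1^2)$ from both components destroys optimality and changes no derivative at $\bar x$. On the other hand, a $C^2$ perturbation that vanishes on $S$ and has zero gradient and Hessian at $\bar x$ is $o(\|x\|\,|x_2|)$, so it preserves optimality. Thus the derivatives up to order two at $\bar x$ and the values on $S$ together certify optimality.

For $f(x)=(x_2^2,x_2^2)$ the same kind of information is not enough. After subtracting $x_1^2x_2$, both components are negative at the points $(t,t^2/2)$, $t\neq0$.

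We determine exactly when such information certifies optimality. The closed set $S\ni\bar x$ is arbitrary, and any first order derivatives of $f$ on $S$ may be added to the data. Assuming that $\bar x$ is locally optimal on $X\cap S$, Sect. 2 gives a sufficient criterion (Theorem 2). Section 3 shows that it holds if and only if $\bar x$ is locally optimal for all $C^2$ objectives with the same data (Theorem 3). Section 4 recovers the criteria above from the choice $S=\{\bar x\}$ and gives a multipliers rule for non-isolated minima. Section 5 treats the unconstrained case.

For one objective, non-isolated minima have been studied through growth with the squared distance from the solution set; see Bonnans and Ioffe (1995), Studniarski and Ward (1999), Bonnans and Shapiro (2000) and Ma et al. (2025). In our setting that growth corresponds to prescribing the whole gradient on $S$. Example 1 shows that it is not the right condition when less is prescribed. Asking whether jets determine a local property is a classical theme of singularity theory. Bekka and Koike (2017) study topological sufficiency when the whole jet is prescribed along a closed set, and Pham (2026) gives conditions under which a Taylor polynomial decides unconstrained local minimality of a scalar function. The main outside tool used here is Fefferman's (2006) solution of Whitney's extension problem.

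## 2 Sufficient optimality criterion

After translations, we assume from now on that $\bar x=0$ and $f(\bar x)=0$.

Fix a closed set $S\ni\bar x$ and, for each $s\in S$, a linear subspace $W(s)\subseteq\mathbb R^n$. The *data* of $f$ are

- the gradients $\nabla f_k(\bar x)$ and the Hessians $\nabla^2f_k(\bar x)$;
- the numbers $f_k(s)$ and $\nabla f_k(s)\cdot v$ for $s\in S$ and $v\in W(s)$.

No regularity of $S$ or $W$ is required, and $f$ need not be constant on $S$. Consider

$$\mathcal Z:=\{\varphi\in C^2(\mathbb R^n):\ \varphi(s)=0,\ \nabla\varphi(s)\perp W(s)\ \text{ for all } s\in S\},$$

$$\mathcal B:=\{\varphi\in C^2(\mathbb R^n):\ \varphi(0)=0,\ \nabla\varphi(0)=0,\ \|\nabla^2\varphi(y)\|\le1\ \text{ for all } y\},$$

where matrices carry the operator norm. The set $\mathcal Z$ is an ideal of $C^2(\mathbb R^n)$. A $C^2$ map $\tilde f$ has the same data as $f$ exactly when each $\tilde f_k-f_k$ lies in $\mathcal Z$ and has zero gradient and Hessian at $\bar x$. We measure how much the data leave undetermined at $x$ by

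$$\rho(x):=\sup\{\varphi(x):\varphi\in\mathcal Z\cap\mathcal B\}. \tag{5}$$

Fix two $C^\infty$ functions on $\mathbb R^n$. The first, $\chi_0$, equals $1$ for $\|y\|\le3$ and is supported in $\{\|y\|\le4\}$. The second, $\chi_1$, equals $1$ for $\|y\|=1$ and is supported in $\{1/2<\|y\|<2\}$.

Let $\delta:=\operatorname{dist}(x,S)>0$. The function $y\mapsto\delta^2\chi_0(5(y-x)/\delta)$ vanishes near $S$, and its Hessian is bounded independently of $x$. Hence there is $c_0>0$ such that

$$c_0\operatorname{dist}(x,S)^2\le\rho(x)\le\tfrac12\|x\|^2. \tag{6}$$

**Lemma 1** *There is $C=C(n)$ with the following property. If $\varphi\in C^2(\mathbb R^n)$ satisfies $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\|\nabla^2\varphi(y)\|\le\varepsilon$ for $\|y\|\le4t$, where $t>0$, then $\chi_i(\cdot/t)\varphi\in C\varepsilon\mathcal B$ for $i=0,1$.*

*Proof* On that ball $\|\nabla\varphi\|\le4\varepsilon t$ and $|\varphi|\le8\varepsilon t^2$. The claim follows from the Leibniz rule. □

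A *known functional* at $s\in S$ is a functional

$$\varphi\mapsto a\varphi(s)+\nabla\varphi(s)\cdot v+\langle\nabla^2\varphi(s),B\rangle$$

that vanishes on $\mathcal Z$. Here $B$ is a symmetric matrix and $\langle\cdot,\cdot\rangle$ is the trace product. Its value on $f_k$ is determined by the data. Examples are $\varphi(s)$, and $\nabla\varphi(s)\cdot v$ for $v\in W(s)$ or $v\in T(S,s)$. For $W\equiv\{0\}$, the known functionals form the second order Zariski paratangent bundle of Bierstone et al. (2003).

**Definition 1** A *formula* at $x\notin S$ is a finite sum $\sigma$ of known functionals at points $s\in S$ with $\|s\|\le2\|x\|$, called its *nodes*. Its *remainder* and its *error* are

$$R_\sigma\varphi:=\varphi(x)-\sigma(\varphi),\qquad \operatorname{err}(\sigma):=\sup_{\varphi\in\mathcal B}|R_\sigma\varphi|.$$

A *scheme* $\Sigma$ assigns to each $x\in X\setminus S$ near $\bar x$ a formula $\sigma_x$ and a number $r_x\ge\operatorname{err}(\sigma_x)$. It is *tight* if $r_x/\rho(x)$ is bounded near $\bar x$.

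The error is finite. Since $\sigma$ vanishes on $\mathcal Z$, we always have $r_x\ge\operatorname{err}(\sigma_x)\ge\rho(x)>0$.

Given a scheme, define the *moments* $m_x\in\mathbb R^n$ and $M_x\in\mathbb R^{n\times n}$ by applying the remainder to monomials:

$$(m_x)_i:=R_{\sigma_x}(y_i),\qquad (M_x)_{ij}:=R_{\sigma_x}(y_iy_j).$$

As $\frac12y_iy_j\in\mathcal B$, the entries of $M_x/r_x$ lie in $[-2,2]$. Finally, set

$$z_x:=(\sigma_x(f),m_x)\in\mathbb R^\ell\times\mathbb R^n,\qquad \Lambda_k(b,m):=b_k+\nabla f_k(\bar x)\cdot m.$$

**Lemma 2** *For every scheme and every $k\in K$,*

$$f_k(x)=\Lambda_k(z_x)+\tfrac12\langle\nabla^2f_k(\bar x),M_x\rangle+o(r_x)\quad\text{as } x\to\bar x \text{ in } X\setminus S. \tag{7}$$

*Proof* Write $f_k=P+\varphi$, where $P$ is the Taylor polynomial of order two at $\bar x$. Then

$$f_k(x)=\sigma_x(f_k)+R_{\sigma_x}P+R_{\sigma_x}\varphi,$$

and the first two terms give the explicit part of (7). The function $\chi_0(\cdot/\|x\|)$ equals $1$ near $x$ and near every node, so multiplying $\varphi$ by it does not change $R_{\sigma_x}\varphi$. Lemma 1 gives

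$$|R_{\sigma_x}\varphi|\le Cr_x\sup_{\|y\|\le4\|x\|}\|\nabla^2\varphi(y)\|=o(r_x).\qquad\square$$

The vectors $z_x/r_x$ may be unbounded. We record their successive directions of divergence, as in the Frenet frames of sequences used by Cabrer and Mundici (2013).

**Definition 2** The *second order contingent set of the scheme* $\Sigma$, denoted by $\mathcal T(\Sigma)$, consists of the tuples $\tau=(u^1,\dots,u^p;w,A)$, $0\le p\le\ell+n$, with the following properties. The vectors $u^i\in\mathbb R^{\ell+n}$ are orthonormal, $w$ is orthogonal to all of them, and there are sequences $x_\nu\to\bar x$ in $X\setminus S$, $w_\nu\to w$ and $\gamma^i_\nu\to+\infty$ such that

$$\frac{2z_{x_\nu}}{r_{x_\nu}}=\sum_{i=1}^p\gamma_\nu^iu^i+w_\nu,\qquad \frac{\gamma_\nu^{i+1}}{\gamma_\nu^i}\to0\quad(i<p),\qquad \frac{M_{x_\nu}}{r_{x_\nu}}\to A. \tag{8}$$

We say that $\{x_\nu\}$ *generates* $\tau$, and we put

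$$V_k(\tau):=\big(\Lambda_k(u^1),\dots,\Lambda_k(u^p),\ \Lambda_k(w)+\langle\nabla^2f_k(\bar x),A\rangle\big).$$

Both $\mathcal T(\Sigma)$ and $V_k$ depend on $f$ only through its data. If $f$ is constant on $S$ and $W\equiv\{0\}$, then $\sigma_x(f)=0$ and $\mathcal T(\Sigma)$ is a purely geometric object.

The *sign* of a nonzero vector is the sign of its first nonzero entry, and the zero vector has sign zero. We write $V\succ0$ if the sign of $V$ is positive and $V\succeq0$ if it is nonnegative.

**Proposition 1** *Every sequence $x_\nu\to\bar x$ in $X\setminus S$ has a subsequence that generates an element of $\mathcal T(\Sigma)$. If $\{x_\nu\}$ generates $\tau$, then $f_k(x_\nu)/r_{x_\nu}$ has a limit in $[-\infty,+\infty]$, whose sign is that of $V_k(\tau)$.*

*Proof* We pass to subsequences freely. We may assume that $M_{x_\nu}/r_{x_\nu}$ converges. Put $\zeta_\nu:=2z_{x_\nu}/r_{x_\nu}$. If $\{\zeta_\nu\}$ has a convergent subsequence, we take $p=0$.

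Otherwise, we may assume that $\|\zeta_\nu\|\to\infty$ and $\zeta_\nu/\|\zeta_\nu\|\to u^1$. Then $\gamma_\nu^1:=\zeta_\nu\cdot u^1\to+\infty$, and $\zeta_\nu-\gamma^1_\nu u^1$ is orthogonal to $u^1$ and is $o(\gamma_\nu^1)$. We repeat the argument with this sequence in the orthogonal complement of $u^1$. The dimension drops at each step, so the process ends with (8).

By (7) and (8),

$$\frac{2f_k(x_\nu)}{r_{x_\nu}}=\sum_{i=1}^p\gamma^i_\nu\Lambda_k(u^i)+\Lambda_k(w)+\langle\nabla^2f_k(\bar x),A\rangle+o(1).$$

If some $\Lambda_k(u^i)$ is nonzero, the first such term dominates the others. If all of them vanish, the limit is the last entry of $V_k(\tau)$. □

**Theorem 1** *If $\bar x$ is a local weak minimum point of (1), then for every scheme $\Sigma$ and every $\tau\in\mathcal T(\Sigma)$ there is $k\in K$ with $V_k(\tau)\succeq0$.*

*Proof* Otherwise, by Proposition 1, all components of $f$ are eventually negative along a sequence generating $\tau$. □

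The strict form of this condition is sufficient.

**Theorem 2** *Let $\bar x\in X$ be a local vector minimum point of $f$ on $X\cap S$. Suppose that, for some scheme $\Sigma$,*

$$\text{for every }\tau\in\mathcal T(\Sigma)\text{ there is }k\in K\text{ such that }V_k(\tau)\succ0. \tag{9}$$

*Then $\bar x$ is a local vector minimum point of (1). Moreover, for any scheme, (9) is equivalent to the existence of $c>0$ such that*

$$\psi(x)\ge c\,r_x\quad\text{for all } x\in X\setminus S\text{ near }\bar x. \tag{10}$$

*Proof* If (10) fails, there is a sequence $x_\nu\to\bar x$ in $X\setminus S$ with $\psi(x_\nu)\le r_{x_\nu}/\nu$. A subsequence generates some $\tau$, and all the limits in Proposition 1 are nonpositive. Hence (9) fails. Conversely, if (10) holds and $\{x_\nu\}$ generates $\tau$, then one of these limits is at least $c$. This gives (9).

By (10), every $x\in X\setminus S$ near $\bar x$ has $f_k(x)>f_k(\bar x)$ for some $k$. The points of $X\cap S$ are covered by the assumption. □

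The assumption on $X\cap S$ is clearly necessary. It holds automatically when $f$ is constant on $S$, and in particular when $S=\{\bar x\}$.

## 3 Exactness of the criterion

Condition (9) might fail merely because the scheme is badly chosen. We now show that a best scheme always exists and does not depend on $f$.

Below, a jet at $y$ is a Taylor polynomial of order two at $y$. The jets at $y$ form a ring under truncated multiplication. The $C^2$ norm of a function is the supremum over $\mathbb R^n$ of the absolute values of its derivatives of order at most two. We use the following consequence of Theorem 3 in Fefferman (2006).

**Theorem A** (Fefferman 2006) *There are $N$ and $C_0$, depending only on $n$, with the following property. Let $E\subset\mathbb R^n$ be compact and, for each $y\in E$, let $H(y)$ be a coset of an ideal in the ring of jets at $y$. Assume that*

(i) *for each $y_0\in E$, every element of $H(y_0)$ is the jet at $y_0$ of a $C^2$ function whose jet at $y$ lies in $H(y)$ for all $y\in E$ near $y_0$;*

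(ii) *for each $E'\subseteq E$ with at most $N$ points, there is a function of $C^2$ norm at most $1$ whose jet at $y$ lies in $H(y)$ for all $y\in E'$.*

*Then there is a function of $C^2$ norm at most $C_0$ whose jet at $y$ lies in $H(y)$ for all $y\in E$.*

Fefferman states his two hypotheses as Whitney inequalities between finitely many jets. They follow from (i) and (ii) by Taylor's formula, up to a constant depending only on $n$.

**Lemma 3** *There is $C=C(n)$ such that every $x\notin S$ admits a formula $\sigma$ with at most $N$ nodes and $\operatorname{err}(\sigma)\le C\rho(x)$. In particular, there is a tight scheme whose formulas have at most $N$ nodes and depend only on $S$ and $W$.*

*Proof* Replace $x$ and $S$ by $x/t$ and $S/t$, moving $W$ accordingly, and replace each function $\varphi$ by $t^{-2}\varphi(t\,\cdot)$. This preserves $\mathcal B$ and divides both the errors and $\rho(x)$ by $t^2$. So we may assume that $\|x\|=1$.

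Let $E_0:=\{s\in S:\|s\|\le2\}$, and let $e_*$ be the infimum of the errors of the formulas at $x$ with at most $N$ nodes. Then $0<e_*<\infty$. Let $\mathcal Z_s$ be the set of jets at $s$ of the elements of $\mathcal Z$. It is an ideal. Since the space of jets is finite dimensional, a jet lies in $\mathcal Z_s$ if and only if all known functionals at $s$ annihilate it.

The first step is the usual duality of optimal recovery (see Micchelli and Rivlin 1977). Let $E'\subseteq E_0$ have at most $N$ points, and let $U$ be the finite dimensional space of formulas with nodes in $E'$. Let $Y$ be the span of $\mathcal B$, normed so that $\mathcal B$ is its unit ball. Evaluation at $x$ and the elements of $U$ are continuous functionals on $Y$.

Restrict evaluation at $x$ to the common kernel of $U$ in $Y$, and extend it to $Y$ with the same norm by the Hahn–Banach theorem. The extension differs from evaluation at $x$ by a functional vanishing on that kernel, hence by an element of $U$. Therefore

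$$\sup\{\varphi(x):\varphi\in\mathcal B,\ \sigma(\varphi)=0\text{ for all }\sigma\in U\}=\min_{\sigma\in U}\operatorname{err}(\sigma)\ge e_*.$$

So there is $\varphi\in\mathcal B$ with $\varphi(x)=e_*/2$ whose jet at each $s\in E'$ lies in $\mathcal Z_s$. The function $\chi_0\varphi$ has the same jets at $x$ and on $E'$, and its $C^2$ norm is at most some $C_1=C_1(n)$.

Now apply Theorem A with

$$E=E_0\cup\{x\},\qquad H(s)=\mathcal Z_s\quad(s\in E_0),\qquad H(x)=\{P:P(x)=e_*/(2C_1)\}.$$

The functions $\chi_0\varphi/C_1$ give (ii). Condition (i) holds at $x$ because $x$ is isolated in $E$, and it holds on $E_0$ by the definition of $\mathcal Z_s$. We obtain a function $F$ of $C^2$ norm at most $C_0$ such that $F(x)=e_*/(2C_1)$, while $F(s)=0$ and $\nabla F(s)\perp W(s)$ for all $s\in E_0$.

The function $\chi_1$ vanishes near the origin and near $S\setminus E_0$. Hence $\chi_1F\in\mathcal Z\cap C_2\mathcal B$ for some $C_2=C_2(n)$. Evaluating at $x$ gives $e_*\le2C_1C_2\,\rho(x)$. It remains to choose a formula with at most $N$ nodes and error at most $2e_*$. □

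**Theorem 3** *Let $\bar x\in X$ be a local vector minimum point of $f$ on $X\cap S$. The following statements are equivalent.*

(a) *Condition (9) holds for some scheme.*

(b) *Condition (9) holds for every tight scheme.*

(c) *There is $c>0$ such that*

$$\psi(x)\ge c\,\rho(x)\quad\text{for all }x\in X\setminus S\text{ near }\bar x. \tag{11}$$

(d) *$\bar x$ is a local vector minimum point on $X$ of every $C^2$ map with the same data as $f$.*

(e) *$\bar x$ is a local weak minimum point on $X$ of every $C^2$ map with the same data as $f$.*

*Proof* For a tight scheme, (11) implies (10), so (c) implies (b). By Lemma 3, (b) implies (a). The assumptions of Theorem 2 involve only the data, so (a) implies (d). Clearly (d) implies (e).

It remains to show that (e) implies (c). If (c) fails, there are points $x_\nu\in X\setminus S$ with

$$\psi(x_\nu)\le\rho(x_\nu)/\nu,\qquad \|x_{\nu+1}\|\le\|x_\nu\|/4.$$

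Choose $\varphi_\nu\in\mathcal Z\cap\mathcal B$ with $\varphi_\nu(x_\nu)\ge\rho(x_\nu)/2$, and put

$$\varphi:=\sum_{\nu\ge1}\frac3\nu\,\chi_1(\cdot/\|x_\nu\|)\,\varphi_\nu.$$

The terms have disjoint supports, and the sum is locally finite outside the origin. By Lemma 1, the $\nu$-th term lies in $(3C/\nu)\mathcal B$. Therefore, as $y\to0$,

$$\varphi(y)=o(\|y\|^2),\qquad\nabla\varphi(y)=o(\|y\|),\qquad\nabla^2\varphi(y)=o(1).$$

Thus $\varphi$ is of class $C^2$, with zero gradient and Hessian at $\bar x$. Each term lies in $\mathcal Z$, hence so does $\varphi$. The map with components $\tilde f_k:=f_k-\varphi$ therefore has the same data as $f$. However,

$$\tilde f_k(x_\nu)\le\frac{\rho(x_\nu)}{\nu}-\frac{3\rho(x_\nu)}{2\nu}<0\quad\text{for all }k\text{ and }\nu,$$

so (e) fails. □

Theorem 3 does not say that every local vector minimum point satisfies (9). It says that when (9) fails for a tight scheme, no valid criterion for $C^2$ objectives based on the same data can establish optimality.

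Lemma 3 is an existence result, but tight schemes can often be written down. We call $S$ a *$C^2$ manifold near $\bar x$* if it coincides near $\bar x$ with the zero set of a $C^2$ submersion $\Phi$ into $\mathbb R^q$, $1\le q\le n$. In that case $\|\Phi(x)\|$ lies between two positive multiples of $\operatorname{dist}(x,S)$ near $\bar x$.

**Proposition 2** *For $x\notin S$, let $s$ be a point of $S$ nearest to $x$. The following schemes are tight.*

(i) *If $S=\{\bar x\}$: $\ \sigma_x=0$ and $r_x=\|x\|^2$.*

(ii) *If $W\equiv\mathbb R^n$: $\ \sigma_x(\varphi)=\varphi(s)+\nabla\varphi(s)\cdot(x-s)$ and $r_x=\operatorname{dist}(x,S)^2$.*

(iii) *If $W\equiv\{0\}$ and $S$ is a $C^2$ manifold near $\bar x$: $\ \sigma_x(\varphi)=\varphi(s)$ and $r_x=2\|x\|\operatorname{dist}(x,S)$.*

*Proof* Since $0\in S$, we have $\|s\|\le2\|x\|$. Cases (i) and (ii) follow from Taylor's formula and (6).

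In case (iii), each $\varphi\in\mathcal B$ satisfies $\|\nabla\varphi\|\le2\|x\|$ on the segment $[s,x]$, so $\operatorname{err}(\sigma_x)\le r_x$. For $x$ near $\bar x$, consider the functions

$$y\mapsto\pm\|x\|\,\chi_1(y/\|x\|)\,\Phi_i(y).$$

They lie in $\mathcal Z$ and vanish near the origin. Since $\Phi(y)=O(\|y\|)$, their Hessians are bounded uniformly in $x$. Hence $\rho(x)\ge c\|x\|\,\|\Phi(x)\|$ for some $c>0$, which proves tightness. □

When $S$ is singular, several nodes may be needed. The next example also shows that the matrix $A$ can be negative semidefinite, so that concavity certifies a minimum.

**Example 2** Let $n\ge2$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $e_1,\dots,e_{n-1}$ be the unit vectors of $\mathbb R^{n-1}$ and $e_0=0$. Take $W\equiv\{0\}$ and

$$X=\Big\{t\ge0,\ y\ge0,\ \sum_i y_i\le t^2\Big\},\qquad S=\bigcup_{i=0}^{n-1}\{(t,t^2e_i):t\ge0\},$$

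and let $f$ vanish on $S$. Each $x\in X\setminus S$ is a convex combination $\sum a_is_i$ of the points $s_i=(t,t^2e_i)$. Put

$$\sigma_x(\varphi)=\sum_ia_i\varphi(s_i),\qquad r_x=\sum_ia_i\|s_i-x\|^2=t^2\sum_iy_i-\|y\|^2=:\omega(x).$$

Taylor's formula at $x$ gives $\operatorname{err}(\sigma_x)\le r_x$. The polynomial $\omega$ vanishes on $S$ and has zero gradient at the origin. So a positive multiple of $\chi_0\omega$ lies in $\mathcal Z\cap\mathcal B$, and the scheme is tight. We have

$$z_x=0,\qquad M_x=-\sum_ia_i(s_i-x)(s_i-x)^\top.$$

Every element of $\mathcal T(\Sigma)$ therefore has $p=0$ and $w=0$. Its matrix $A$ is negative semidefinite, with trace $-1$ and zero first row and column. Hence $\bar x$ is a local vector minimum point whenever some $\nabla^2f_k(\bar x)$ is *negative* definite on $\{0\}\times\mathbb R^{n-1}$. This applies, for instance, to $\ell=1$ and $f=\omega$.

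For this objective, fewer than $n$ nodes do not suffice. Let $x_t$ be the point with all $a_i=1/n$, so that $\omega(x_t)\le t^4$. If a formula $\sigma$ at $x_t$ has fewer than $n$ nodes, then some curve of $S$, say the $i$-th, contains no nonzero node. Let $\pi_i(t,y)=y_i$ for $i\ge1$ and $\pi_0(t,y)=t^2-\sum_jy_j$, and put

$$\varphi=\|x_t\|\,\chi_1(\cdot/\|x_t\|)\,\pi_i.$$

For small $t$, we have $\varphi\in C\mathcal B$ with $C$ independent of $t$. The function $\varphi$ vanishes on the other curves and near the origin. Near each node it thus agrees with an element of $\mathcal Z$, so $\sigma(\varphi)=0$. It follows that $\operatorname{err}(\sigma)\ge\varphi(x_t)/C\ge t^3/(nC)$, and (10) fails. In particular, the number of nodes in Lemma 3 cannot be taken smaller than $n$.

**Example 3** Take $X=\mathbb R^q_+\times\mathbb R^q_+$ and $W\equiv\{0\}$, and let $f$ vanish on the complementarity set

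$$S=\{(\xi,\eta)\in X:\xi\cdot\eta=0\}.$$

For $x=(\xi,\eta)\in X\setminus S$, put $\alpha_i=\min\{\xi_i,\eta_i\}$ and $\beta_i=\max\{\xi_i,\eta_i\}$. Number the pairs so that $\alpha_1\ge\dots\ge\alpha_q$. Let $v_i$ be the coordinate vector of the smaller entry of the $i$-th pair, with ties broken arbitrarily. Put $s=x-\sum\alpha_iv_i$, and obtain $s_i$ from $s$ by setting the whole $i$-th pair to zero. Then $s,s_i\in S$ and $v_i\in T(S,s_i)$, so

$$\sigma_x(\varphi)=\varphi(s)+\sum_i\alpha_i\nabla\varphi(s_i)\cdot v_i$$

is a formula. Move from $x$ to $s$ by subtracting $\alpha_1v_1,\dots,\alpha_qv_q$ in this order. The $i$-th segment stays within distance $\beta_i+q\alpha_i\le(q+1)\beta_i$ of $s_i$. By the mean value theorem,

$$\operatorname{err}(\sigma_x)\le r_x:=(q+1)\,\xi\cdot\eta.$$

The scheme is tight because $\xi\cdot\eta\in\mathcal Z\cap\mathcal B$.

Since $f_k$ vanishes on $S$, the only entries of $\nabla^2f_k(\bar x)$ that can be nonzero are $c_{ki}:=\partial^2f_k(\bar x)/\partial\xi_i\partial\eta_i$. We have $z_x=0$, and $\xi_i\eta_i\in\mathcal Z$ gives $\langle\nabla^2f_k(\bar x),M_x\rangle=2\sum_ic_{ki}\xi_i\eta_i$. So (9) means that $\max_k\sum_ic_{ki}a_i>0$ for every nonzero $a\in\mathbb R^q_+$. By Ville's theorem of the alternative, the statements of Theorem 3 hold if and only if some $\theta\in\mathbb R^\ell_+$ satisfies

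$$\sum_{k\in K}\theta_kc_{ki}>0,\qquad i=1,\dots,q.$$

## 4 Comparison with known criteria and multipliers rules

Take first $S=\{\bar x\}$, with the scheme of Proposition 2(i). Then (10) is the quadratic growth (4). So every criterion that yields (4) is contained in Theorem 2. For Bigi's criterion the inclusion can be seen directly, and the second part of the next result shows how restrictive (3) is.

**Proposition 3** *Suppose that (2) and (3) hold for every nonzero $d\in D_\le(f,\bar x)\cap T(X,\bar x)$. Then (9) holds for the scheme of Proposition 2(i). Moreover, $D_\le(f,\bar x)\cap T(X,\bar x)$ contains only finitely many unit vectors.*

*Proof* Here $z_x=(0,x)$ and $M_x=xx^\top$, and we omit the zero component. Let $\{x_\nu\}$ generate $\tau$. Since $2x_\nu/\|x_\nu\|^2$ is unbounded, we have $p\ge1$. Also $d:=u^1=\lim x_\nu/\|x_\nu\|$ lies in $T(X,\bar x)$, and $A=dd^\top$. If $d\notin D_\le(f,\bar x)$, then some $V_k(\tau)$ has a positive first entry.

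Otherwise, put $t_\nu:=\frac12\|x_\nu\|^2\gamma^1_\nu$. Then $t_\nu/\|x_\nu\|\to1$ and

$$x_\nu=t_\nu d+\tfrac12\|x_\nu\|^2\Big(\sum_{i=2}^p\gamma^i_\nu u^i+w_\nu\Big).$$

If $p=1$, then $w\in T^2(X,\bar x,d)\cap d^\perp$ and (2) applies. If $p\ge2$, then $u^2\in T_0^2(X,\bar x,d)\cap d^\perp$ and (3) applies. In both cases some $V_k(\tau)$ has first entry zero and second entry positive. This proves (9).

The cone $D_\le(f,\bar x)\cap T(X,\bar x)$ is closed. If it contains infinitely many unit vectors, it therefore contains unit vectors $d_\nu\to d$ with $\delta_\nu:=\|d_\nu-d\|>0$. We may assume that $(d_\nu-d)/\delta_\nu\to w$. Then $\|w\|=1$, $w\cdot d=0$ and $\nabla f_k(\bar x)\cdot w\le0$ for all $k\in K(\bar x,d)$.

Choose points $t_\nu d'_\nu\in X$ with $0<t_\nu\le\delta_\nu/\nu$ and $\|d'_\nu-d_\nu\|\le\delta_\nu/\nu$. Then

$$t_\nu d'_\nu=t_\nu d+t_\nu\delta_\nu(w+o(1)),\qquad t_\nu^2/(t_\nu\delta_\nu)\to0.$$

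Hence $w\in T_0^2(X,\bar x,d)$, which contradicts (3). □

At the other extreme, take $W\equiv\mathbb R^n$. By Proposition 2(ii), the criterion is then equivalent to $\psi(x)\ge c\operatorname{dist}(x,S)^2$ on $X\setminus S$ near $\bar x$. If $\ell=1$ and $S$ is the solution set, this is weak sharp minimality of order two, and (9) is a restatement in the spirit of Studniarski and Ward (1999).

Between these extremes one obtains a new multipliers rule. Let

$$X=\{x:\ g_i(x)\le0,\ i\in I,\quad h_j(x)=0,\ j\in J\}, \tag{12}$$

where $I$ and $J$ are finite and all functions are of class $C^2$. Put $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$. Let $D(\bar x)$ be the set of $u\in D_\le(f,\bar x)$ such that $\nabla g_i(\bar x)\cdot u\le0$ for $i\in I(\bar x)$ and $\nabla h_j(\bar x)\cdot u=0$ for $j\in J$.

**Theorem 4** *Let $X$ be given by (12) and $\bar x\in X$. Let $S$ be a $C^2$ manifold near $\bar x$, with tangent space $T$ at $\bar x$, on which $f$, $h$ and the $g_i$ with $i\in I(\bar x)$ are constant. Suppose that for each nonzero $u\in D(\bar x)\cap T^\perp$ and each nonzero $d\in T+\mathbb R_+u$ there are $\theta_k\ge0$, $\lambda_i\ge0$ and $\mu_j\in\mathbb R$ such that*

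$$\mathcal L:=\sum_{k\in K}\theta_kf_k+\sum_{i\in I(\bar x)}\lambda_ig_i+\sum_{j\in J}\mu_jh_j$$

*satisfies*

$$\nabla\mathcal L(\bar x)=0,\qquad\nabla^2\mathcal L(\bar x)(u,d)>0. \tag{13}$$

*Then $\bar x$ is a local vector minimum point of (1), and there is $c>0$ such that*

$$\psi(x)\ge c\,\|x-\bar x\|\operatorname{dist}(x,S)\quad\text{for all }x\in X\text{ near }\bar x. \tag{14}$$

*Proof* Let $\varphi$ be a $C^2$ function vanishing on $S$. Integrating $\nabla\varphi$ along the segment from $s\in S$ to $s+y$ gives

$$\varphi(s+y)=\nabla\varphi(\bar x)\cdot y+\nabla^2\varphi(\bar x)\big(y,s+\tfrac12y\big)+o\big(\|y\|(\|s\|+\|y\|)\big) \tag{15}$$

as $s,y\to0$.

Suppose that (14) fails. Then there are $x_\nu\to\bar x$ in $X\setminus S$ with $\psi(x_\nu)\le\|x_\nu\|\operatorname{dist}(x_\nu,S)/\nu$. Write $x_\nu=s_\nu+y_\nu$, where $s_\nu$ is a nearest point of $S$, and put $t_\nu:=\|s_\nu\|+\|y_\nu\|$. The vector $y_\nu$ is normal to $S$ at $s_\nu$. Along a subsequence, therefore,

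$$y_\nu/\|y_\nu\|\to u\in T^\perp,\qquad s_\nu/t_\nu\to v\in T,\qquad\|y_\nu\|/t_\nu\to\alpha,$$

with $\|v\|+\alpha=1$. In particular, $d:=v+\frac12\alpha u$ is nonzero.

Apply (15) to the $f_k$, the active $g_i$ and the $h_j$, and divide by $\|y_\nu\|$. In the limit we get $u\in D(\bar x)$. Let $\mathcal L$ satisfy (13) for the pair $(u,d)$. Since $x_\nu$ is feasible,

$$\mathcal L(x_\nu)\le\sum_k\theta_kf_k(x_\nu)\le\frac{t_\nu\|y_\nu\|}{\nu}\sum_k\theta_k.$$

On the other hand, (15) gives $\mathcal L(x_\nu)/(t_\nu\|y_\nu\|)\to\nabla^2\mathcal L(\bar x)(u,d)>0$. This contradiction proves (14). Optimality follows because $f$ is constant on $S$. □

For $S=\{\bar x\}$, the vector $d$ is a positive multiple of $u$. Theorem 4 is then the rule of Wang (1991), quoted as Theorem 3 in Bigi (2006). By Proposition 2(iii), the growth (14) gives (10), so the rule implies (9). Thus Theorem 2 contains both the contingent set criterion and the multipliers rule compared in Sect. 3 of Bigi (2006).

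## 5 The unconstrained case

Without constraints, the rule of Theorem 4 is exact.

**Theorem 5** *Let $X=\mathbb R^n$. Let $S$ be a $C^2$ manifold near $\bar x$, with tangent space $T$ at $\bar x$, and let $f$ be constant on $S$. The following statements are equivalent.*

(a) *$\bar x$ is a local vector minimum point of every $C^2$ map that is constant on $S$ and has the same gradients and Hessians as $f$ at $\bar x$.*

(b) *For each nonzero $u\in D_\le(f,\bar x)\cap T^\perp$ and each nonzero $d\in T+\mathbb R_+u$, there is $\theta\in\mathbb R^\ell_+$ such that*

$$\sum_{k\in K}\theta_k\nabla f_k(\bar x)=0,\qquad\sum_{k\in K}\theta_k\nabla^2f_k(\bar x)(u,d)>0. \tag{16}$$

*Proof* By Theorem 4, (b) implies (a).

Suppose that (b) fails for $u$ and $d=v+\alpha u\ne0$, where $v\in T$ and $\alpha\ge0$. By Gale's theorem of the alternative (see Mangasarian 1969), there is $w\in\mathbb R^n$ with

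$$\nabla f_k(\bar x)\cdot w+\nabla^2f_k(\bar x)(u,d)\le0,\qquad k\in K.$$

For $t\downarrow0$, choose $s_t\in S$ with $s_t=tv+o(t)$, and put

$$\beta_t:=2\alpha t+t^2,\qquad y_t:=\beta_t(u+tw),\qquad x_t:=s_t+y_t.$$

Then $s_t+\frac12y_t=td+o(t)$ and $\|s_t\|+\|y_t\|=O(t)$. By (15),

$$f_k(x_t)=\beta_t\Big[\nabla f_k(\bar x)\cdot u+t\big(\nabla f_k(\bar x)\cdot w+\nabla^2f_k(\bar x)(u,d)\big)+o(t)\Big].$$

Hence $\limsup_{t\downarrow0}\psi(x_t)/(t\beta_t)\le0$.

On the other hand, $x_t/t\to v+2\alpha u\ne0$. The submersion defining $S$ satisfies $\Phi(x_t)=\beta_t(\nabla\Phi(\bar x)u+o(1))$, and $\nabla\Phi(\bar x)u\ne0$. So $\|x_t\|\operatorname{dist}(x_t,S)\ge c\,t\beta_t$ for some $c>0$ and all small $t$. By Proposition 2(iii), (11) fails for $W\equiv\{0\}$. Theorem 3 then shows that (a) fails. □

For $S=\{\bar x\}$, statement (b) is the multiplier form of Theorem 4 in Bigi (2006). When $S$ has positive dimension, (16) involves mixed second order derivatives, and it forces a lower bound on the number of objectives.

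**Proposition 4** *Suppose that the statements of Theorem 5 hold and that $D_\le(f,\bar x)\cap T^\perp\ne\{0\}$. Then*

$$\ell\ge\dim T+1+\operatorname{rank}\nabla f(\bar x).$$

*In particular, they never hold if $\ell=1$ and $0<\dim T<n$.*

*Proof* Fix a nonzero $u\in D_\le(f,\bar x)\cap T^\perp$. The space

$$\Theta:=\Big\{\theta\in\mathbb R^\ell:\sum_k\theta_k\nabla f_k(\bar x)=0\Big\}$$

has dimension $\ell-\operatorname{rank}\nabla f(\bar x)$. Map $d\in T+\mathbb Ru$ to the linear form $\theta\mapsto\sum_k\theta_k\nabla^2f_k(\bar x)(u,d)$ on $\Theta$. For every $d\ne0$, either $d$ or $-d$ lies in $T+\mathbb R_+u$, so this form is nonzero by (16). The map is therefore injective, and $\dim T+1\le\dim\Theta$.

If $\ell=1$, then for any nonzero $u\in T^\perp$ either $u$ or $-u$ lies in $D_\le(f,\bar x)$. The inequality then forces $\dim T=0$. □

So, for a single unconstrained objective, the derivatives up to order two at $\bar x$ and constancy on a manifold of positive dimension and codimension never certify a minimum. With several objectives they can, and the bound of Proposition 4 is attained.

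**Example 4** Let $\ell=n\ge2$, write $x=(x',x_n)$ and take $S=\{x_n=0\}$. Choose $a_1,\dots,a_n\in\mathbb R^{n-1}$ whose convex hull contains the origin in its interior, and put

$$f_k(x)=x_n\,(a_k\cdot x'+x_n),\qquad k=1,\dots,n.$$

Then $\psi(x)\ge x_n^2+c\,|x_n|\,\|x'\|$ for some $c>0$. By Proposition 2(iii) and Theorem 3, the statements of Theorem 5 hold. Here $\nabla f(\bar x)=0$ and $\ell=\dim T+1$. The first map of Example 1 is the case $n=2$, $a_1=1$, $a_2=-1$.
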